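# Kernel Two-Sample Testing with Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ pairs of observations from two distributions arrive in a stream, that only $s$ pairs can be kept, and that the task is to detect a maximum mean discrepancy (MMD) of size $\epsilon$. Two cases are classical: for $s=1$ the linear-time test succeeds when $n\gtrsim\epsilon^{-4}$, and for $s=n$ the quadratic-time test reaches the minimax rate $n\asymp\epsilon^{-2}$. In between, the known guarantees for general bounded kernels require $n\gtrsim\epsilon^{-4}/s$, so they are optimal only when a constant fraction of the data is kept. In this paper we (a) construct a one-pass test that needs $n\asymp\epsilon^{-2}+\epsilon^{-4}/s^2$ for every bounded kernel, so that $\sqrt n$ stored pairs suffice for the minimax rate; (b) prove that no algorithm based on kernel evaluations, however adaptive, improves on this by more than a logarithmic factor; and (c) determine to the same accuracy how memory trades against passes and kernel evaluations. We also obtain a sequential test that stores $O(\sqrt t)$ observations at time $t$.

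## 1 Kernel Tests on Data Streams

Kernel two-sample tests [1] compare distributions on any space that carries a positive semidefinite kernel. The standard statistic detects an MMD of $\epsilon$ from $O(\epsilon^{-2})$ observations, which is minimax optimal [2]. However, it compares every observation with every other one, so it has to keep them all. This is an obstacle in monitoring and sequential analysis, where data keep arriving. The sequential kernel test of [3], for example, stores the entire past.

Tests designed for streams keep a single observation or a block of them [1, 4, 5, 6]. With blocks of size $s$ they need order $\epsilon^{-4}/s$ observations, and the loss is not an artifact of the analysis [7, 8]. Other fast tests recover optimal rates under additional structure: tail and smoothness conditions for kernel thinning [8], spectral decay for the Nyström method [9], translation invariance for random features [10], or Sobolev smoothness [10, 11]. See [12] for a survey.

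To our knowledge it has remained open whether a test can be minimax optimal for every bounded kernel while storing $o(n)$ observations, and no lower bound on the memory was known. A related question about running time is raised in [13].

**Contributions** We show that the memory needed for the minimax rate is $\sqrt n$. This is exact up to constants for algorithms that decide in advance which observations to keep, and up to $\sqrt{\log n}$ in general. More broadly, for every memory size and number of passes we find the required numbers of observations and kernel evaluations, up to one logarithmic factor. A single test attains both.

### 1.1 Streaming Two-Sample Testing

Let $K$ be a measurable positive semidefinite kernel with $K(x,x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H$. The data are i.i.d. pairs $(X_i,Y_i)\sim P_X\otimes P_Y$, and we test
$$H_0:P_X=P_Y\quad\text{versus}\quad H_1:\operatorname{MMD}(P_X,P_Y)\ge\epsilon .\tag{TS}$$
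Throughout, $0<\epsilon\le1/2$.

An *$(n,s,p,q)$-algorithm* reads the pairs $1,\dots,n$ in order, $p$ times. At each position it *holds* the current pair and at most $s\ge1$ stored pairs. It may evaluate $K$ on any two points that it holds, and it then selects at most $s$ of the held pairs to keep. Stored pairs may be carried into the next pass. It makes at most $q$ evaluations in total, whatever values they return.

Kernel values are the algorithm's only information about $K$ and the data. Otherwise it is unrestricted: it may be randomized, adapt every choice to earlier values, and remember all of those values. Memory is thus counted in stored examples, as in budgeted kernel learning [14], and the kernel is a black box, as in [15].

The algorithm is *oblivious* if the choice of pairs to keep does not depend on kernel values. It *solves* (TS) if its error probability is at most $1/3$ for every $K$ and every $(P_X,P_Y)$ in $H_0$ or $H_1$. We write $S=ps$.

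### 1.2 The Memory-Sample Trade-off

Up to a factor $\log(1/\epsilon)$, our results say that (TS) can be solved if and only if
$$n\gtrsim\frac1{\epsilon^2}+\frac1{S^2\epsilon^4}\qquad\text{and}\qquad q\gtrsim\frac1{S\epsilon^4}+\frac1{\epsilon^{8/3}} .$$
The table compares this with the block test, which uses order $\epsilon^{-4}$ evaluations at each of these memory sizes.

| Memory, one pass | Pairs, block test | Pairs, our test | Evaluations, our test |
|---|---|---|---|
| $1$ | $\epsilon^{-4}$ | $\epsilon^{-4}$ | $\epsilon^{-4}$ |
| $\epsilon^{-1}$ | $\epsilon^{-3}$ | $\epsilon^{-2}$ | $\epsilon^{-3}$ |
| $\epsilon^{-4/3}$ | $\epsilon^{-8/3}$ | $\epsilon^{-2}$ | $\epsilon^{-8/3}$ |

A memory of $1/\epsilon$ is far too small to summarize either distribution. If $K(x,y)=\mathbf 1\{x=y\}$ and $P$ is uniform on $2s$ symbols, then every weighted set of $s$ points is at MMD at least $1/(2\sqrt s)$ from $P$. An $\epsilon$-accurate summary can therefore require order $\epsilon^{-2}$ points.

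## 2 The Streaming Test Statistic

### 2.1 Kernel Embeddings and Landmarks

Put $\xi_i=\frac12(K(X_i,\cdot)-K(Y_i,\cdot))$. These are i.i.d. vectors in the unit ball of $\mathcal H$, and an inner product between two of them costs four kernel evaluations. Their mean $\mu$ satisfies $\operatorname{MMD}(P_X,P_Y)=2\|\mu\|$. Their second moment $\Sigma=\mathbb E[\xi\otimes\xi]$ has trace at most $1$.

Fix $r=2^L$. We store the first $r-1$ vectors as *landmarks* $\zeta_1,\dots,\zeta_{r-1}$ and define the operators
$$R_0=I,\qquad R_t=(I-\zeta_t\otimes\zeta_t)R_{t-1},\qquad A_\ell=2^{-\ell}\sum_{0\le t<2^\ell}R_t\quad(0\le\ell\le L).$$
Let $B_\ell=A_\ell-A_{\ell+1}$ for $\ell<L$, and $B_L=A_L$. Since $A_0=I$, for any landmarks we have
$$\|\mu\|^2=\sum_{\ell=0}^L\langle\mu,B_\ell\mu\rangle.\tag{1}$$

### 2.2 Test Statistic

For an operator $B$, let $U(B,t)=\langle\bar\xi,B\bar\xi'\rangle$, where $\bar\xi$ and $\bar\xi'$ are the averages of the next two batches of $t$ unread vectors. Given an accuracy parameter $N\ge r^{3/2}$, set
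$$h_\ell=1+\min\{\ell,L-\ell\},\qquad t_\ell=\lceil N2^{-\ell/2}h_\ell\rceil,\qquad J=\lceil N^2/r^3\rceil .$$
Our statistic is
$$T=\sum_{\ell<L}U(B_\ell,t_\ell)+\frac1J\sum_{j=1}^JU^{(j)}(B_L,r),\tag{2}$$
where every term uses fresh data. The test rejects $H_0$ when $T\ge\epsilon^2/8$.

**Variance reduction** The terms with $\ell<L$ involve only inner products with landmarks, so their batches need not be stored. The last term does require a stored batch, and it compares about $nr$ pairs, as a block test would. But $B_L$ reduces the variance of each comparison to $O(1/r)$. Memory therefore helps twice, and the null variance of this term is $O(1/(nr^2))$ instead of $O(1/(nr))$.

**Earlier techniques** Inner products of independent empirical embeddings are used in [13]. The $A_\ell$ are the error operators of averaged stochastic gradient descent for noiseless least squares, and Lemma B.1 is a form of the bias bound in [16]. Removing a low-rank part before sampling is familiar from trace estimation [17], and the allocation across levels follows multilevel Monte Carlo [18]. The degenerate part of the variance of an MMD statistic is bounded by a Hilbert–Schmidt norm in [19], among others. Lemma B.2 is such a bound for non-symmetric operators.

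## 3 Minimax Rates under a Memory Constraint

### 3.1 Upper Bounds on the Complexity of (TS)

**Theorem 3.1.** *The statistic (2) satisfies*
$$\mathbb ET=\|\mu\|^2,\qquad\operatorname{var}T\le\frac{27\|\mu\|^2}N+\frac{13}{N^2}.$$
*It can be computed in one pass over $O(N+N^2/r^2)$ pairs, storing $2r-1$ pairs and $O(r)$ real numbers, with $O(N^2/r)$ kernel evaluations and arithmetic operations. Consequently, for a universal constant $C$, an oblivious $(n,s,p,q)$-algorithm solves (TS) whenever*
$$n\ge C\Big(\frac1{\epsilon^2}+\frac1{S^2\epsilon^4}\Big)\qquad\text{and}\qquad q\ge C\Big(\frac1{S\epsilon^4}+\frac1{\epsilon^{8/3}}\Big).$$

The theorem assumes nothing about the dimension, the distributions or the spectrum of $K$. A majority vote over $O(\log(1/\alpha))$ consecutive runs lowers the error to $\alpha$ without storing more pairs.

### 3.2 Lower Bounds on the Complexity of (TS)

**Theorem 3.2.** *For a universal constant $c>0$, every $(n,s,p,q)$-algorithm that solves (TS) satisfies*
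$$n\ge c\Big(\frac1{\epsilon^2}+\frac1{S^2\epsilon^4\log(1/\epsilon)}\Big)\qquad\text{and}\qquad q\,\min\{S,\sqrt q\}\ge\frac c{\epsilon^4\log(1/\epsilon)} .$$

In the hard instance, the kernel matrix is built from Gaussian vectors of dimension about $S\log(1/\epsilon)$. The alternative raises the entries within each sample by $\epsilon^2/4$ and lowers the entries between the samples by the same amount. A large enough submatrix would reveal the shift, but the algorithm cannot hold that many points together.

The difficulty is that the entries are dependent and are selected adaptively. We move the Gaussian vectors so that the entries which were read shift by exactly the required amount. We then compare the two opposite shifts, whose first-order costs cancel. This last device goes back to Pfister's proof of the Mermin–Wagner theorem [20].

### 3.3 Tightness of Theorems 3.1 and 3.2

**Dependence on $s$** At the minimax sample size $n\asymp\epsilon^{-2}$, one pass with $O(\sqrt n)$ stored pairs suffices, and $\Omega(\sqrt{n/\log n})$ are necessary. For oblivious algorithms the threshold is $\Theta(\sqrt n)$, by the following result.

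**Proposition 3.3.** *Every oblivious algorithm that solves (TS) has*
$$n\ge\frac c{S\,(S+\log(1/\epsilon))\,\epsilon^4}.$$

**Dependence on $p$** Both theorems depend on passes and memory only through their product. Our multi-pass algorithm records kernel values between passes, so the bound of $O(r)$ real numbers applies to one pass only.

**Dependence on $q$** Up to the logarithm, the product of memory and evaluations in one pass must be of order $\epsilon^{-4}$ until $s\asymp\epsilon^{-4/3}$. Further memory does not help.

### 3.4 Relation to Prior Results

**Linear-time and block tests** For $r=1$, the statistic (2) is the linear-time statistic of [1], up to scale. Omitting the landmarks gives a split-sample version of the block test [4]. Theorem 3.1 improves its sample complexity from $\epsilon^{-2}+\epsilon^{-4}/s$ to $\epsilon^{-2}+\epsilon^{-4}/s^2$.

**Independence and goodness of fit** The proof of Theorem 3.1 uses only that the $\xi_i$ are i.i.d. in a unit ball. It therefore covers kernel Stein discrepancies with a bounded Stein kernel. It also covers the Hilbert–Schmidt independence criterion: for feature maps $\phi,\psi$ of norm at most $1$, take $\xi=\frac14(\phi(X)-\phi(X'))\otimes(\psi(Y)-\psi(Y'))$, whose mean is half the cross-covariance operator.

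**Lower bounds in other models** Kernel evaluation lower bounds for supervised learning appear in [15]. Wishart matrices have been studied under adaptive matrix-vector queries [21] and under a fixed mask of entries [22], whereas our mask is adaptive. Memory-limited testing of discrete distributions [23] counts bits and is not comparable with our model.

## 4 Sequential Testing

In applications the separation $\epsilon$ is rarely known. A doubling schedule removes the need for it, at the usual iterated-logarithm cost (compare [5]).

**Corollary 4.1.** *For every $\alpha\le1/2$ there is a one-pass sequential test that stores at most $2\sqrt t$ pairs at time $t$ and, under $H_0$, ever rejects with probability at most $\alpha$. For every $\epsilon$, if $\operatorname{MMD}(P_X,P_Y)\ge\epsilon$, it rejects after an expected number of pairs that is*
$$O\big(\epsilon^{-2}[\log(1/\alpha)+\log\log(4/\epsilon)]\big).$$

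## 5 Conclusion

We determined, up to a logarithmic factor, the observations and kernel evaluations needed for two-sample testing with a given memory and number of passes (Theorems 3.1 and 3.2). The minimax rate requires storing about the square root of the sample. All proofs are given in the Appendix.

# Appendix

## A Notation

The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide universal constants. We write $[M]=\{1,\dots,M\}$, $|v|$ for the Euclidean norm and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. A vector is $D$-sparse if it has at most $D$ nonzero entries. The vector $x_U$ agrees with $x$ on $U$ and is zero elsewhere.

## B Proof of Theorem 3.1

### B.1 Technical Tools

**Lemma B.1.** *For every fixed $v\in\mathcal H$ and $\ell\le L$, both $\mathbb E\|\Sigma^{1/2}B_\ell v\|^2$ and $\mathbb E\|\Sigma^{1/2}B_\ell^*v\|^2$ are at most $3\cdot2^{-\ell}\|v\|^2$. Moreover, $\mathbb E\|\Sigma^{1/2}B_\ell\Sigma^{1/2}\|_{\rm HS}^2\le3\cdot2^{-\ell}$.*

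*Proof.* Extend the landmarks to an infinite i.i.d. sequence. Since $\|\zeta_t\|\le1$,
$$\|R_tv\|^2=\|R_{t-1}v\|^2-(2-\|\zeta_t\|^2)\langle\zeta_t,R_{t-1}v\rangle^2\le\|R_{t-1}v\|^2-\langle\zeta_t,R_{t-1}v\rangle^2 .$$
Taking expectations and summing gives $\sum_{t\ge0}\mathbb E\|\Sigma^{1/2}R_tv\|^2\le\|v\|^2$. The same holds for $R_t^*$, which has the law of $R_t$ because it is the same product in reverse order.

By convexity, $\mathbb E\|\Sigma^{1/2}A_\ell v\|^2\le2^{-\ell}\|v\|^2$, and likewise for $A_\ell^*$. The first claim follows from Minkowski's inequality and $(1+2^{-1/2})^2\le3$. For the second, sum the first over $v=\Sigma^{1/2}e_k$, where $(e_k)$ is an orthonormal basis, and use $\operatorname{tr}\Sigma\le1$. ∎

**Lemma B.2.** *For a fixed bounded operator $B$, we have $\mathbb EU(B,t)=\langle\mu,B\mu\rangle$ and*
$$\operatorname{var}U(B,t)\le\frac{\|\Sigma^{1/2}B\mu\|^2+\|\Sigma^{1/2}B^*\mu\|^2}t+\frac{\|\Sigma^{1/2}B\Sigma^{1/2}\|_{\rm HS}^2}{t^2}.$$

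*Proof.* The errors $e=\bar\xi-\mu$ and $e'=\bar\xi'-\mu$ are independent and centered, with covariance at most $\Sigma/t$. We have
$$U(B,t)-\langle\mu,B\mu\rangle=\langle e,B\mu\rangle+\langle B^*\mu,e'\rangle+\langle e,Be'\rangle .$$
The three terms are centered and uncorrelated. Their second moments are bounded by the three terms in the statement. ∎

### B.2 Mean and Variance

Condition on the landmarks. The terms of (2) are then independent, and by (1) the conditional mean of $T$ is $\|\mu\|^2$. This does not depend on the landmarks, so $\operatorname{var}T$ is the expected conditional variance. Lemmas B.1 and B.2 give
$$\operatorname{var}T\le\sum_{\ell<L}\frac3{2^\ell}\Big(\frac{2\|\mu\|^2}{t_\ell}+\frac1{t_\ell^2}\Big)+\frac3{Jr}\Big(\frac{2\|\mu\|^2}r+\frac1{r^2}\Big).$$
The sum over $\ell$ is at most
$$\frac{6\|\mu\|^2}N\sum_\ell2^{-\ell/2}+\frac3{N^2}\sum_\ell h_\ell^{-2}\le\frac{21\|\mu\|^2}N+\frac{10}{N^2}.$$
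The last term is at most $6r\|\mu\|^2/N^2+3/N^2$, and $r\le N$. This proves the variance bound.

### B.3 Implementation

By induction, $R_tv=v-\sum_{j\le t}\beta_j\zeta_j$, where $\beta_j=\langle\zeta_j,v\rangle-\sum_{i<j}\beta_i\langle\zeta_j,\zeta_i\rangle$. Hence
$$\langle u,A_\ell v\rangle=\langle u,v\rangle-\sum_{1\le j<2^\ell}(1-j2^{-\ell})\,\beta_j\langle u,\zeta_j\rangle.\tag{3}$$

For $\ell<L$, the term $\langle u,v\rangle$ cancels in $\langle u,B_\ell v\rangle$. It is enough to accumulate the inner products of the two batch averages with the first $2^{\ell+1}-1$ landmarks, and then run the recursion for $\beta$. Inner products between landmarks are computed when needed. This takes $O(2^\ell)$ real numbers and $O(2^\ell t_\ell+4^\ell)$ operations.

For $U(B_L,r)$ we also store the first batch, in order to accumulate $\langle\bar\xi,\bar\xi'\rangle$. This takes $r$ further pairs and $O(r^2)$ operations.

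Since $r^3\le N^2$, rounding up at most doubles $t_\ell$ and $J$. Thus $\sum_\ell t_\ell\lesssim N$ and $\sum_\ell2^\ell t_\ell\lesssim N\sqrt r$. The number of pairs read is $O(N+Jr)=O(N+N^2/r^2)$. The number of operations is $O(N\sqrt r+Jr^2)=O(N^2/r)$.

To solve (TS), take $N=2000/\epsilon^2$ and let $r$ be the largest power of two not exceeding $\min\{(S+1)/2,N^{2/3}\}$. By Chebyshev's inequality, the error under $H_0$ is at most $832/(N\epsilon^2)^2$. Under $H_1$ we have $\|\mu\|^2\ge\epsilon^2/4$, and the error is at most $432/(N\epsilon^2)+832/(N\epsilon^2)^2$. Both are below $1/3$. This gives the stated bounds for one pass with $S$ memory slots.

Finally, both the contents of the slots and the list of required inner products are fixed in advance. Each inner product can be evaluated when the later of its two pairs is current and the earlier one is in a slot. Split the slots into $p$ groups of size $s$. In pass $k$, maintain only group $k$ and record the required values that involve it. This computes $T$ with $p$ passes and memory $s$. ∎

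## C Proof of Theorem 3.2

### C.1 The Query Graph

The *query graph* of a run has the sample points as vertices. Two distinct points are joined if $K$ was evaluated on them.

Say that a graph with edge set $E$ has *width $D$* if its edges can be listed with the following property. Cut the list into consecutive groups $E_1,E_2,\dots$ of $D^2$ edges, the last possibly shorter. Then at most $D$ vertices *cross* each cut, meaning that they meet edges on both sides of it.

**Lemma C.1.** *The query graph of an $(n,s,p,q)$-algorithm has width $D=\min\{4S,\lceil\sqrt q\rceil\}$.*

*Proof.* For $D=\lceil\sqrt q\rceil$ there are no cuts. For $D=4S$, list the edges by the stream position at which they were first evaluated, ignoring the pass. Fix a cut, and let $t$ be the position of the last edge before it. A point that crosses the cut is held at some position $\le t$ and at some position $\ge t$.

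If its pair is never carried between passes, then the positions at which it is held form an interval starting at its own index. It is therefore held at position $t$ in some pass. At most $S+1$ pairs are ever held at position $t$, and at most $S-1$ pairs are carried. This gives at most $4S$ points. ∎

For each graph of width $D$ on $[M]$, fix such a list. The *span* of a non-isolated vertex $i$ is the smallest interval of group indices that contains all groups meeting $i$. Let $c_i$ be the number of indices in the span, with $c_i=1$ for isolated vertices, and define
$$w_i=c_i+\deg(i)/D .$$
Order the vertices by nonincreasing $w_i$, breaking ties by index. Let $N_i^-$ and $N_i^+$ be the earlier and later neighbors of $i$.

**Lemma C.2.** *We have $|N_i^-|\le8D$, $\ \sum_{j\in N_i^+}w_j\le5Dw_i$, and $\sum_iw_i|N_i^-|\le25|E|$.*

*Proof.* Call a neighbor of $i$ *inner* if its span is contained in that of $i$. Every other neighbor crosses one of the two cuts bounding the span of $i$, so there are at most $2D$ of those. The span of $i$ contains $c_i-1$ cuts and at most $c_iD^2$ edges. Hence
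$$\sum_{j\text{ inner}}(w_j-1)\le D(c_i-1)+2Dc_i\le3Dc_i .$$

If $w_i<2$, then $\deg(i)<D$. Otherwise each earlier inner neighbor has $w_j-1\ge w_i/2\ge c_i/2$, so there are at most $6D$ of them. This proves the first claim.

The sum in the second claim is at most $2Dw_i+\deg(i)+3Dc_i\le5Dw_i$.

There are at most $|E|/D^2$ cuts, so $\sum_i(w_i-1)\le3|E|/D$. The third sum is thus at most $|E|+8D\cdot3|E|/D$. ∎

For an array $\rho$ indexed by unordered pairs, define
$$\|\rho\|_E^2=\sum_{ij\in E}\min\{w_i,w_j\}\rho_{ij}^2=\sum_iw_i\sum_{j\in N_i^-}\rho_{ij}^2 .$$
By Lemma C.2,
$$\max_{e\in E}|\rho_e|\le\|\rho\|_E\le5\sqrt{|E|}\,\max_{e\in E}|\rho_e|.\tag{4}$$
For $x,y\in\mathbb R^M$, write $(x\odot y)_{ij}=x_iy_j+x_jy_i$. The next lemma uses the sorted-block decomposition from compressed sensing [24].

**Lemma C.3.** *If $\sum_iw_ix_i^2\le1$, then on $E$ the array $\frac12x\odot x$ is a sum of at most $2M^2$ arrays $y\odot y'$, where $y,y'\in[-1,1]^M$ are $D$-sparse and the norms $\|y\odot y'\|_E$ sum to at most $5$.*

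*Proof.* Let $V_k$ be the set of vertices whose span starts at $k$. Let $O_k$ be the set crossing the cut just before group $k$, with $O_1=\emptyset$. Classifying each edge by the later of the starts of its endpoints gives, on $E$,
$$\tfrac12x\odot x=\sum_k\Big(\tfrac12x_{V_k}\odot x_{V_k}+x_{V_k}\odot x_{O_k}\Big).$$

Put $z_i=\sqrt{w_i}\,x_i$ and $\nu_k=|z_{V_k}|$, so that $\sum_k\nu_k^2\le1$. Fix $k$. Sort $V_k$ by decreasing $|z_i|$ and split it into consecutive sets $U_1,U_2,\dots$ of size $D$, the last possibly smaller. With $m_a=\max_{i\in U_a}|z_i|$, we have $m_a^2\le|z_{U_{a-1}}|^2/D$ for $a\ge2$. Hence $\sum_{a\ge2}m_a^2\le\nu_k^2/D$. Substituting $x_{V_k}=\sum_ax_{U_a}$ for every $k$ produces at most $M^2+M$ arrays of the required form.

*Terms within $V_k$.* We have $\|x_{U_a}\odot x_{U_b}\|_E^2\le2s_{ab}$, where
$$s_{ab}=\sum_{i\in U_a,\ j\in U_b,\ ij\in E}\frac{z_i^2z_j^2}{\max\{w_i,w_j\}} .$$
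Clearly $\sqrt{s_{11}}\le\nu_k^2$. By Cauchy–Schwarz and $\deg(i)\le Dw_i$,
$$\sum_{b\ge2}\sqrt{s_{1b}}\le\Big(\sum_{b\ge2}m_b^2\Big)^{1/2}\Big(\sum_{i\in U_1}\frac{z_i^2\deg(i)}{w_i}\Big)^{1/2}\le\nu_k^2 .$$

An edge inside $V_k$ either belongs to $E_k$ or has both endpoints crossing the next cut. So $V_k$ contains at most $3D^2$ ordered adjacent pairs, and Cauchy–Schwarz gives
$$\sum_{a,b\ge2}\sqrt{s_{ab}}\le\sqrt3\,D\sum_{a\ge2}m_a^2\le\sqrt3\,\nu_k^2 .$$
Including the factor $\frac12$ and summing over $k$, these terms contribute at most $(3+\sqrt3)/\sqrt2<3.4$.

*Terms between $V_k$ and $O_k$.* Let $\deg(j,V_k)$ count the neighbors of $j$ in $V_k$. Bounding $\min\{w_i,w_j\}$ by the weight of the endpoint in $V_k$, we get in the same way
$$\sum_a\|x_{U_a}\odot x_{O_k}\|_E\le\nu_k|x_{O_k}|+\nu_k\Big(\sum_{j\in O_k}\frac{x_j^2\deg(j,V_k)}D\Big)^{1/2}.$$
The sum over $k$ is at most $(\sum_jc_jx_j^2)^{1/2}+(\sum_jx_j^2\deg(j)/D)^{1/2}\le\sqrt2$. ∎

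### C.2 The Hard Instances

Let $C_0$ be a sufficiently large universal constant. Given $M$ and $D$, set
$$d=\lceil C_0D\log M\rceil,\qquad b_*=\lceil20\log_2M\rceil,\qquad a_b=2^{-b-2},\qquad\sigma=M^{-3}.$$
Draw independently $u_i^b\sim\mathcal N(0,I_d/d)$ for $i\in[M]$ and *layers* $b\in[b_*]$, and $W_{ij}\sim\mathcal N(0,1)$ for unordered pairs $i\ne j$. Write $\omega$ for the collection of these variables and $\gamma$ for its density. Define
$$F_{ij}(\omega)=\sum_{b=1}^{b_*}a_b\langle u_i^b,u_j^b\rangle+\sigma W_{ij}\qquad(i\ne j).$$

Let $\mathcal G$ be the event that the following hold for every layer $b$ and every $U\subseteq[M]$ with $|U|\le8D$.

- **(G1)** $|u_i^b|^2\le2$ and $|W_{ij}|\le M$ for all $i,j$.
- **(G2)** The Gram matrix of $(u_i^b)_{i\in U}$ has all eigenvalues at least $1/2$.
- **(G3)** For all $U'$ disjoint from $U$ and all $v$ in the linear span of $(u_i^b)_{i\in U}$, we have $\sum_{j\in U'}\langle u_j^b,v\rangle^2\le2^{-10}(1+|U'|/D)|v|^2$.

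For large $M$ we have $\mathbb P(\mathcal G)\ge1-1/M$. To see this, recall that for $k\ge l$, the singular values of a $k\times l$ standard Gaussian matrix lie within $\sqrt l+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ [25, Theorem II.13]. For (G2) and the norms in (G1), take $t^2=40D\log M$ and a union bound over the layers and the at most $M^{8D}$ nonempty sets $U$. The bound on $W$ is a Gaussian tail bound.

For (G3), condition on the vectors in $U$. The coordinates of $(\sqrt d\,u_j^b)_{j\in U'}$ in their linear span form a $|U'|\times|U|$ standard Gaussian matrix. Take $t^2=40(D+|U'|)\log M$, which allows a union bound over $U'$ as well. The resulting bound $(\sqrt{|U'|}+\sqrt{8D}+t)^2/d$ is small enough when $C_0$ is large.

Now consider a deterministic procedure that adaptively reads entries of an arbitrary array $A$. Let $E(A)$ be the set of entries it reads and $\Psi(A)\in\{0,1\}$ its output.

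**Proposition C.4.** *There are universal constants $M_0,c_0>0$ with the following property. Let $M\ge\max\{M_0,q\}$, and suppose that $E(A)$ always has at most $q$ edges and width $D$. If $\eta\in\{\pm1\}^M$ and $\delta^2qD\log M\le c_0$, then*
$$\big|\mathbb P(\Psi(F+\delta\eta\eta^\top)=1)-\mathbb P(\Psi(F)=1)\big|\le1/10 .$$

We prove this in Sections C.3 and C.4, after deducing the theorem from it.

*Proof of Theorem 3.2.* **Bound on $q$.** We may assume $q\le\epsilon^{-4}$, since otherwise the claim is immediate. Take $D$ from Lemma C.1, $\delta=\epsilon^2/4$, and $M=2\lceil C_1\epsilon^{-8}\rceil$ for a large constant $C_1$. Let $\eta$ be $+1$ on the first half of $[M]$ and $-1$ on the second.

Let $K_0$ and $K_1$ be the matrices with unit diagonal whose off-diagonal entries are $F$ and $F+\delta\eta\eta^\top$, respectively. Subtract from $K_1$ both $\delta\eta\eta^\top$ and the weighted Gram matrices of all layers. Under (G1), the remainder has diagonal at least $1/4$ and off-diagonal entries at most $M^{-2}$ in absolute value, so it is diagonally dominant. Hence $K_1\succeq\delta\eta\eta^\top$ and $K_0=K_1-\delta\eta\eta^\top+\delta I\succeq0$.

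The null instance has kernel $K_0$, with $P_X=P_Y$ uniform on $[M]$. The alternative has kernel $K_1$, with $P_X$ and $P_Y$ uniform on the two halves. Under (G1) both are valid instances, and the alternative has $\operatorname{MMD}^2\ge4\delta=\epsilon^2$. For an algorithm that solves (TS), the rejection probabilities averaged over $\omega$ therefore differ by at least $1/3-2/M$.

Fix the algorithm's internal randomness so that this remains true. Draw $2q$ i.i.d. values from each of $P_X$ and $P_Y$ in advance, and assign them to the sample points in order of first use. This does not change the law of the run.

The $4q$ values are distinct except with probability $16q^2/M$. Given that they are distinct, permutation invariance of the law of $F$ lets us replace them by $1,\dots,2q$ and $M/2+1,\dots,M/2+2q$. Diagonal evaluations always return $1$. We thus obtain a procedure as in Proposition C.4 whose advantage is at least $1/3-2/M-32q^2/M>1/10$. It follows that $\delta^2qD\log M>c_0$, which is the claimed bound.

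**Bound on $n$.** Two pairs that are held together were both held when one of them was current. So there are at most $4Sn+3n\le7Sn$ distinct evaluations, and none needs to be repeated. Applying the bound just proved with $q=7Sn$ gives $nS^2\log(1/\epsilon)\gtrsim\epsilon^{-4}$.

Finally, take $K(x,y)=\mathbf 1\{x=y\}$ on $\{0,1\}$ and $P_X=\mathrm{Ber}(1/2)$. Let $P_Y$ be either $P_X$ or $\mathrm{Ber}(1/2+\epsilon/\sqrt2)$. The alternative has MMD equal to $\epsilon$, and its KL divergence from the null is at most $2n\epsilon^2$. Pinsker's inequality gives $n\gtrsim\epsilon^{-2}$. ∎

**Remark C.5.** The bounds obtained from $K_0$ and $K_1$ also hold for the fixed Gaussian kernel $e^{-|x-y|^2/2}$ on $\mathbb R^M$. Indeed, each $K_i$ is the Gram matrix of unit vectors. On those vectors the Gaussian kernel is the entrywise function $e^{K_i-1}$, which carries the same information as $K_i$. By the Schur product theorem $e^{K_i-1}\succeq K_i/e$, so the separation shrinks by at most a constant factor.

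### C.3 Shifting the Entries That Were Read

Fix a graph $E$ of width $D$. For an array $\rho$, let $\Delta_i^b(\rho)$ be the minimum-norm least-squares solution of
$$\langle\Delta_i^b(\rho),u_j^b\rangle=\rho_{ij}\qquad(j\in N_i^-).$$
It is linear in $\rho$ and lies in the linear span of $(u_j^b)_{j\in N_i^-}$. The equations hold exactly outside a null set of $\omega$, which we discard. For $j\in N_i^-$, define
$$(\Lambda_b\rho)_{ij}=\langle u_i^b,\Delta_j^b(\rho)\rangle,\qquad\Gamma_b(\rho)_{ij}=\langle\Delta_i^b(\rho),\Delta_j^b(\rho)\rangle .$$
Adding $\Delta_i^b(\rho)$ to every $u_i^b$ changes the inner products on $E$ by $\rho+\Lambda_b\rho+\Gamma_b(\rho)$. We use the next layer to cancel the last two terms.

Given a starting layer $b$ and an array $\rho$, put
$$\rho^b=\rho,\qquad\rho^{k+1}=-2\big(\Lambda_k\rho^k+\Gamma_k(\rho^k)\big)\quad(b\le k\le b_*).$$
Let $\Phi_{E,b,\rho}$ be the map that adds $\Delta_i^k(\rho^k)$ to $u_i^k$ for all $i$ and $k\ge b$, and adds $a_{b_*+1}\rho_e^{b_*+1}/\sigma$ to $W_e$ for $e\in E$. All displacements are computed from the original $\omega$. Layer $k$ changes $F$ on $E$ by $a_k\rho^k-a_{k+1}\rho^{k+1}$. These changes telescope, so
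$$F(\Phi_{E,b,\rho}\,\omega)=F(\omega)+a_b\rho\quad\text{on }E.\tag{5}$$

Order the variables by layer, then by the vertex order of $E$, with $W$ last. Each displacement is a measurable function of strictly earlier variables. Thus $\Phi_{E,b,\rho}$ is a bijection, and it preserves Lebesgue measure by Fubini's theorem.

We now apply the map associated with the graph that the procedure actually reads. For a fixed array $\rho$ on all pairs, define
$$Z_{b,\rho}(\omega)=\gamma\big(\Phi_{E(F(\omega)),b,\rho}\,\omega\big)\big/\gamma(\omega).$$

**Lemma C.6.** *For $o\in\{0,1\}$, we have $\mathbb E[Z_{b,\rho}\mathbf 1\{\Psi(F)=o\}]\le\mathbb P(\Psi(F-a_b\rho)=o)$. In particular, $\mathbb EZ_{b,\rho}\le1$.*

*Proof.* Fix $E$, and let $\Omega=\{\omega:E(F(\omega))=E,\ \Psi(F(\omega))=o\}$ and $\Phi=\Phi_{E,b,\rho}$. For $\omega\in\Omega$, the array $F(\Phi\omega)-a_b\rho$ agrees with $F(\omega)$ on $E$, by (5). The procedure therefore runs identically on the two arrays. Hence
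$$\int_\Omega\gamma(\Phi\omega)\,d\omega=\int_{\Phi\Omega}\gamma\le\mathbb P\big(E(F-a_b\rho)=E,\ \Psi(F-a_b\rho)=o\big).$$
Summing over $E$ proves the claim. ∎

**Lemma C.7.** *On $\mathcal G$, for every layer $b$ and array $\rho$,*
$$\sum_iw_i|\Delta_i^b(\rho)|^2\le2\|\rho\|_E^2,\qquad\|\Lambda_b\rho\|_E\le\tfrac18\|\rho\|_E,\qquad\|\Gamma_b(\rho)\|_E\le2\|\rho\|_E^2 .$$
*Consequently, if $\|\rho\|_E\le1/16$, then $\|\rho^k\|_E\le2^{-(k-b)}\|\rho\|_E$ for $b\le k\le b_*+1$.*

*Proof.* We drop the superscript $b$. By (G2) and $|N_i^-|\le8D$, we have $|\Delta_i|^2\le2\sum_{j\in N_i^-}\rho_{ij}^2$. This is the first bound.

Next, apply (G3) with $U=N_j^-$ and $U'=\{i\in N_j^+:w_i>t\}$, and integrate over $0\le t\le w_j$. By Lemma C.2,
$$\sum_{i\in N_j^+}w_i\langle u_i,\Delta_j\rangle^2\le2^{-10}\Big(w_j+\frac1D\sum_{i\in N_j^+}w_i\Big)|\Delta_j|^2\le6\cdot2^{-10}w_j|\Delta_j|^2 .$$
Summing over $j$ gives $\|\Lambda_b\rho\|_E^2\le12\cdot2^{-10}\|\rho\|_E^2$, which implies the second bound.

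Since all weights are at least $1$, Cauchy–Schwarz gives $\|\Gamma_b(\rho)\|_E\le\sum_iw_i|\Delta_i|^2$. This proves the third bound. Finally, $\|\rho^{k+1}\|_E\le\frac14\|\rho^k\|_E+4\|\rho^k\|_E^2$, and the last claim follows by induction. ∎

### C.4 The Cost of the Shift

From now on $E=E(F(\omega))$, and $M$ is larger than a universal constant. Define linear functionals on arrays by $\theta_{b_*+1}=0$ and
$$\theta_b(\rho)=\sum_i\langle u_i^b,\Delta_i^b(\rho)\rangle-2\theta_{b+1}(\Lambda_b\rho).$$
They depend on $\rho$ only through its restriction to $E$. On $\mathcal G$, the first sum is at most $2\sqrt M\|\rho\|_E$ in absolute value. Backward induction with Lemma C.7 then gives the crude bound
$$|\theta_b(\rho)|\le3\sqrt M\,\|\rho\|_E.\tag{6}$$

**Lemma C.8.** *With probability at least $1-2/M$, for every layer $b$ and every $\rho$ with $\|\rho\|_E\le1/16$,*
$$\big|\log Z_{b,\rho}+d\,\theta_b(\rho)\big|\le7d\|\rho\|_E^2+M^{-10}.\tag{7}$$

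*Proof.* Let $\mathcal A$ be the set of arrays $y\odot y'$, where $y,y'$ are $D$-sparse with entries in $M^{-10}\mathbb Z\cap[-M^4,M^4]$. It is closed under negation, and $|\mathcal A|\le M^{32D}$. By Lemma C.6, Markov's inequality and a union bound, with probability at least $1-1/M$,
$$\log Z_{b,\rho}\le34D\log M\qquad\text{for all }b\in[b_*],\ \rho\in\mathcal A.\tag{8}$$
We work on the intersection of this event with $\mathcal G$. The rest of the argument is deterministic. We prove (7) by backward induction on $b$, together with
$$\big|\theta_b(\tfrac12x\odot x)\big|\le\sum_iw_ix_i^2\qquad\text{for all }x\in\mathbb R^M.\tag{9}$$
Statement (9) is trivial for $b_*+1$. Assume it for all indices larger than $b$.

*Step 1: (7) holds for $b$.* Write $\Delta_i^k=\Delta_i^k(\rho^k)$. By Lemma C.7 and (4), each $W_e$ moves by at most $M^{-17}$. By (G1), these moves change $\log\gamma$ by at most $M^{-10}$ in total. Up to this error,
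$$\log Z_{b,\rho}=-d\sum_{k=b}^{b_*}\sum_i\Big(\langle u_i^k,\Delta_i^k\rangle+\tfrac12|\Delta_i^k|^2\Big).$$
The definitions of $\theta_k$ and $\rho^{k+1}$ give
$$\sum_i\langle u_i^k,\Delta_i^k\rangle=\theta_k(\rho^k)-\theta_{k+1}(\rho^{k+1})-2\theta_{k+1}\big(\Gamma_k(\rho^k)\big).$$
The first two terms telescope to $\theta_b(\rho)$.

The array $\Gamma_k(\rho^k)$ is a sum of $d$ arrays $\frac12x\odot x$, one for each coordinate of the vectors $\Delta_i^k$. By (9) for $k+1$,
$$\big|\theta_{k+1}(\Gamma_k(\rho^k))\big|\le\sum_iw_i|\Delta_i^k|^2\le2\|\rho^k\|_E^2 .$$
The left side of (7) is therefore at most $5d\sum_k\|\rho^k\|_E^2+M^{-10}$. Lemma C.7 gives $\sum_k\|\rho^k\|_E^2\le\frac43\|\rho\|_E^2$, which proves (7).

*Step 2: (9) holds for $b$.* Put $\tau=1/200$, and take $C_0$ large enough that $34D\log M+1\le\tau^2d$. If $\rho\in\mathcal A$ and $\|\rho\|_E\le2\tau$, then (7) and (8), applied to $\pm\rho$, give
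$$|\theta_b(\rho)|\le29\tau^2 .$$

Now let $A=y\odot y'$ with $D$-sparse $y,y'\in[-1,1]^M$, and put $\lambda=\tau/\max\{\|A\|_E,M^{-3}\}$. Round $\lambda y$ and $y'$ toward zero to the grid. This gives $\rho\in\mathcal A$ whose entries differ from those of $\lambda A$ by at most $4M^{-7}$.

By (4) and $q\le M$, we have $\|\rho-\lambda A\|_E\le M^{-5}$. Hence $\|\rho\|_E\le2\tau$, and (6) gives $|\theta_b(\lambda A)|\le30\tau^2$. Dividing by $\lambda$,
$$|\theta_b(A)|\le30\tau\big(\|A\|_E+M^{-3}\big).$$
When $\sum_iw_ix_i^2\le1$, Lemma C.3 now yields $|\theta_b(\frac12x\odot x)|\le30\tau(5+2/M)\le1$. By homogeneity this is (9), and the induction is complete. ∎

*Proof of Proposition C.4.* Take $\rho=8\delta\eta\eta^\top$, so that $a_1\rho=\delta\eta\eta^\top$, and write $Z_\pm=Z_{1,\pm\rho}$. By (4), $\|\rho\|_E\le40\delta\sqrt q$, which is at most $1/16$ for small $c_0$.

Add (7) for $\rho$ and for $-\rho$. The linear terms cancel. So, with probability at least $1-2/M$,
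$$\log(Z_+Z_-)\ge-\kappa,\qquad\text{where }\kappa=22400\,d\delta^2q+2M^{-10}.$$
Using $\mathbb EZ_\pm\le1$ and the AM-GM inequality,
$$\mathbb E(1-\sqrt{Z_+})^2+\mathbb E(1-\sqrt{Z_-})^2\le4-4\,\mathbb E(Z_+Z_-)^{1/4}\le4-4e^{-\kappa/4}(1-2/M)\le\kappa+8/M .$$
By Lemma C.6, for each $o\in\{0,1\}$,
$$\mathbb P(\Psi(F)=o)-\mathbb P(\Psi(F+\delta\eta\eta^\top)=o)\le\mathbb E(1-Z_-)_+\le2\,\mathbb E\big|1-\sqrt{Z_-}\big|\le2\sqrt{\kappa+8/M}.$$
This is at most $1/10$ when $c_0$ is small and $M_0$ is large. ∎

## D Remaining Proofs

### D.1 Proof of Proposition 3.3

We may assume $n\le\epsilon^{-4}$. Put $d=12S+6+\lceil8\log(200n)\rceil$ and $\delta=3\epsilon^2/4$. Give each point an independent vector $g\sim\mathcal N(0,I_d/d)$. Under the null the point is $(g,0)$. Under the alternative it is $(g,\eta\sqrt\delta)$, with $\eta=1$ for $X$ and $\eta=-1$ for $Y$. The kernel is $\langle x,y\rangle/3$.

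Conditioning each $g$ on $|g|^2\le2$ gives valid instances, and the alternative has MMD equal to $\epsilon$. The conditioning changes the law of the data by at most $2ne^{-d/8}\le0.01$ in total variation. It therefore suffices to bound the divergence for the unconditioned model.

Fix the internal randomness, so that the pairs held at each step are deterministic. Split the positions into consecutive blocks of length $S$. Let $C_j$ consist of the points that are ever carried between passes, together with those held in block $j$ in some pass. Then $|C_j|\le\min\{6S,2n\}$, so $\sum_j|C_j|^2\le72nS$. As in Lemma C.1, each point belongs to $C_j$ for an interval of indices $j$.

The Gram matrices $G_j$ of the sets $C_j$ determine the run. Under either hypothesis, rotation invariance shows that the law of $G_j$ given $G_1,\dots,G_{j-1}$ depends only on the Gram matrix of $C_j\cap C_{j-1}$. By the chain rule, the joint KL divergence of the alternative from the null is at most the sum of the divergences of the individual $G_j$.

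Consider a set of $m\le6S$ points with sign vector $\eta$. Under the null, its Gram matrix $G$ has density proportional to $\det(G)^{(d-m-1)/2}e^{-d\operatorname{tr}G/2}$, and $md/(\eta^\top G^{-1}\eta)$ has the $\chi^2_{d-m+1}$ law [26, Theorems 3.2.1 and 3.2.12]. Under the alternative, the Gram matrix is $G+\delta\eta\eta^\top$. The divergence is thus
$$\frac{d\delta m}2-\frac{d-m-1}2\,\mathbb E\log\big(1+\delta\,\eta^\top G^{-1}\eta\big)\le\frac{\delta^2m^2d^2}{4(d-m-3)}\le\frac{\delta^2m^2d}2 .$$
Here we used $\log(1+x)\ge x-x^2/2$ and the inverse moments $1/(k-2)$ and $1/((k-2)(k-4))$ of $\chi^2_k$.

The total divergence is at most $36\,nSd\delta^2$. By Pinsker's inequality it must be bounded below by a positive constant. Since $d\lesssim S+\log(1/\epsilon)$, the claim follows. ∎

### D.2 Proof of Corollary 4.1

In stage $j=1,2,\dots$, run the one-pass test of Theorem 3.1 with separation $2^{-j}$ and memory $2^j$. Repeat it $k_j=\lceil18\log(8j^2/\alpha)\rceil$ times on fresh data, and stop and reject if a majority of the runs reject. Each run reads between $4^j$ and $O(4^j)$ pairs, so the memory at time $t$ is at most $2\sqrt t$.

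Under $H_0$, Hoeffding's inequality shows that stage $j$ rejects with probability at most $\alpha/(8j^2)$. These probabilities sum to less than $\alpha$.

If the MMD is at least $\epsilon$, then every stage $j\ge j_0=\lceil\log_2(1/\epsilon)\rceil$ fails to reject with probability at most $1/8$, independently of the other stages. The expected number of pairs is therefore at most a constant times
$$\sum_{j\ge1}4^jk_j\,8^{-(j-j_0)_+}\lesssim4^{j_0}k_{j_0},$$
which is the stated bound. ∎

## E Limitations and Future Directions

First, a factor $\log(1/\epsilon)$ separates Theorems 3.1 and 3.2. It comes from the union bound over the sets of points that an adaptive algorithm might keep, and we do not know whether such selection helps in the worst case.

Second, the lower bounds concern algorithms that see the data only through kernel values. They do not apply to methods that use coordinates, such as random Fourier features. They are also worst-case bounds, and less memory can suffice when the spectrum decays quickly.

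Third, our threshold comes from Chebyshev's inequality, with unoptimized constants. Sharper calibration within the same memory, and an extension to unbounded kernels, are left open.
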